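# The Statistical and Computational Limits of Kernel Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel thinning compresses $n$ sample points into about $\sqrt n$ equally weighted points with almost no loss in maximum mean discrepancy (MMD). This is optimal for discrete targets, and Dwivedi and Mackey asked whether a smooth density or non-uniform weights allow more. We answer both questions in growing dimension. For the target $N(0,\Sigma)$ and a Gaussian kernel of bandwidth $\sigma$, let $\theta$ solve $\operatorname{tr}((\Sigma/\sigma^2)^\theta)=\log n$. Under mild scaling conditions, the best $m$ of $n$ i.i.d. points have MMD $m^{-1/(2\theta)+o(1)}$, and no choice of weights improves this exponent. Hence about $n^\theta$ points suffice, where $\theta$ can be arbitrarily small. These subsets are hard to find. If learning with errors is hard, then for every efficiently samplable target with a smooth, computable density, polynomial-time thinning has error at least $1/m$, up to factors depending on dimension, radius and smoothness. In the Gaussian setting, the optimal size for efficient algorithms is therefore $n^{\max(\theta,1/2)}$ with equal weights and $n^\theta$ with general weights.

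**Keywords:** coresets, distribution compression, maximum mean discrepancy, statistical–computational gaps, learning with errors

## 1 Introduction

When each evaluation of an integrand is expensive, one would like to replace a Monte Carlo sample from a target $\mathbb P$ by a much shorter list that integrates equally well. Keeping $m$ of $n$ points at random raises the error from $n^{-1/2}$ to $m^{-1/2}$. The kernel thinning (KT) algorithm of Dwivedi and Mackey (2024) achieves error close to $1/m$ over a reproducing kernel Hilbert space (RKHS), so about $\sqrt n$ points do the work of $n$. Its successors are faster and cover more kernels, but their guarantees also stop at $1/m$ (see Sec. 7.1).

The matching lower bound of Phillips and Tai (2020) uses a discrete target. It says nothing about the continuous posteriors for which KT was designed. Dwivedi and Mackey (2024, Sec. 8.4) accordingly close with two questions: does a smooth density permit smaller coresets, and what do weights gain? We show that in high dimensions far smaller coresets can exist, that the obstacle at $\sqrt n$ is then computational, and that weights remove this obstacle without improving the best possible exponent.

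### 1.1 Lossless thinning

Let $k$ be a kernel with feature map $\Phi$, so that $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. For finite signed measures $\mu,\nu$, the worst-case integration error over the RKHS unit ball is
$$\operatorname{MMD}(\mu,\nu)=\sup_{\|f\|_k\le1}|\mu f-\nu f|=\|\mu\Phi-\nu\Phi\|.$$
Throughout, the input points $x_1,\dots,x_n$ are i.i.d. from $\mathbb P$, and $\mathbb P_n$ is their empirical measure.

**Definition 1 (Thinned, weighted and lossless coresets).** A *thinned coreset* of size $m$ is the empirical measure $\mathbb Q$ of a list of $m$ input points, with repeats allowed. A *weighted coreset* of size $m$ is a measure $\mathbb Q=\sum_i a_i\delta_{x_i}$ with at most $m$ nonzero real weights. Either is *lossless* if $\operatorname{MMD}(\mathbb P,\mathbb Q)\le n^{-1/2+o(1)}$ in probability.

### 1.2 Our contributions

1. **The exact compression exponent.** For Gaussian targets and kernels in growing dimension, Thm. 1 determines the optimal error exponent at every polynomial coreset size. Weighted and thinned coresets have the same exponent.

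2. **Equal-weight cubature inside random samples.** For any $r$ polynomials of bounded degree, in any dimension, a Gaussian sample of size nearly linear in $r$ contains an equal-weight rule of inverse-polynomial accuracy (Thm. 3). As a result, thinned coresets attain the spectral rate of weighted quadrature for a broad class of kernels (Thm. 2).

3. **A computational barrier for smooth targets.** An efficient algorithm that substantially beats the rate $1/m$ for even one smooth, samplable, high-dimensional target breaks learning with errors (Thm. 4). In the Gaussian setting, the first stage of KT, run with a suitable kernel, attains the best exponent that remains possible.

Sec. 2 states our assumptions and Sec. 3 the main theorem. Secs. 4 and 5 give the general results behind it, Sec. 6 works through examples, and Sec. 7 discusses related work. Proofs are in the appendices.

**Notation.** The dimension, target and kernel may depend on $n$. We write $Y_n\le n^{c+o(1)}$ *in probability* if $\Pr(Y_n\le n^{c+\eta})\to1$ for every $\eta>0$, and similarly for lower bounds. The letter $C$ denotes universal constants. An algorithm is *efficient* if it runs in time polynomial in $n$. It may be randomized and may receive polynomially many bits of advice about $\mathbb P$ and $k$. We describe computations in exact arithmetic and suppress rounding to polynomially many bits.

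## 2 Target, Kernel and Hardness Requirements

### 2.1 Requirements for small coresets

**Assumption 1 (Gaussian regime).** The target is $\mathbb P=N(0,\Sigma)$ on $\mathbb R^d$ and $k(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$. The matrix $V=\Sigma/\sigma^2$ satisfies
$$\operatorname{tr}V\le1,\qquad \|V\|\to0,\qquad \|V^{-1}\|=n^{o(1)}.$$
The solution $\theta_n$ of $\operatorname{tr}(V^{\theta_n})=\log n$ converges to some $\theta\in(0,1)$.

The trace condition covers the median heuristic $\sigma^2\approx2\operatorname{tr}\Sigma$ and all wider bandwidths. The assumption implies $\log n\le d\le n^{o(1)}$ for large $n$.

Our existence result needs less. After a linear change of variables, take $\mathbb P=N(0,I_d)$. Let $k$ be any continuous kernel with $k(x,x)\le1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\Phi(X)\otimes\Phi(X)]$ for $X\sim\mathbb P$.

**Definition 2 (Low Hermite degree).** Let $\Phi_{\le K}$ be the $L^2(\mathbb P)$ projection of $\Phi$ onto polynomials of degree at most $K$. The kernel has *low Hermite degree* if, for every $A>0$, some $K=o(\log n)$ satisfies $\mathbb E\|\Phi(X)-\Phi_{\le K}(X)\|^2\le n^{-A}$ for large $n$.

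**Proposition 1 (Degree and spectrum of the Gaussian kernel).** For a Gaussian target with $\operatorname{tr}V\le1$ and $\|V\|\to0$, the Gaussian kernel has low Hermite degree. Moreover, for each fixed $t\in(0,1]$ and large $n$,
$$\lambda_j\le(Z_t/j)^{1/t}\quad\text{for all } j,\qquad\text{where } Z_t=\exp(2\operatorname{tr}V^t).$$

### 2.2 Requirements for hardness

Our computational lower bound applies when $d$ functions from the RKHS form coordinates in which the target is locally almost uniform.

**Definition 3 (Smooth chart).** A pair $(\mathbb P,k)$ on $\mathbb R^d$ has a *smooth chart of resolution $\Lambda$* if there are sets $\Omega\subset U\subset\mathbb R^d$ and a map $F=(f_1,\dots,f_d)$ with all $\|f_j\|_k\le1$ such that:

(a) $\mathbb P(\Omega^c)\le n^{-2}$, and $F$ is injective on $U$.

(b) The image of $\mathbb P|_U$ under $F$ has a density $g$. For each $x\in\Omega$, the cube $F(x)+[-1/\Lambda,1/\Lambda]^d$ lies in $F(U)$, and on this cube $g$ is positive and varies by a factor of at most 2.

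(c) One can efficiently sample from $\mathbb P$ and evaluate $F$, $F^{-1}$ and ratios of $g$.

**Proposition 2 (Smooth targets have smooth charts).** Let $k$ be the Gaussian kernel of bandwidth $\sigma$. Suppose that one can efficiently sample from $\mathbb P$ and evaluate its density $\pi$ up to a constant. Suppose also that, for some $R\ge1$, $\mathbb P(\|X\|>R\sigma)\le n^{-2}$ and $\log\pi$ is $(L/\sigma)$-Lipschitz on the ball of radius $(R+1)\sigma$. Then $(\mathbb P,k)$ has a smooth chart of resolution $\Lambda=e^{CR^2}d(d+L)$.

To state the hardness assumption, let $q$ be the smallest prime above $n^5$. Let $\chi$ be the law on $\mathbb Z$ with $\chi(e)\propto\exp(-\pi e^2/d^2)$, where $\pi$ is here the usual constant.

**Assumption 2 (Learning with errors, LWE).** Draw $y_1,\dots,y_{5n}$ independently and uniformly from $\{0,\dots,q-1\}^d$. Given the pairs $(y_i,b_i)$, every efficient algorithm has advantage $o(1)$ in distinguishing two cases:

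- *Planted:* $b_i=\langle y_i,s\rangle+e_i\bmod q$, where the $e_i$ and the entries of $s$ are i.i.d. from $\chi$.
- *Null:* the $b_i$ are uniform modulo $q$ and independent of everything else.

For $d=n^{\Omega(1)}$ this is the standard LWE assumption, which is supported by reductions from worst-case lattice problems (Regev, 2009; Applebaum et al., 2009). For $(\log n)^{2+\eta}\le d\le n^{o(1)}$ it is a subexponential version that is consistent with known attacks. For $d\le(\log n)^{2-\eta}$ lattice reduction refutes it, and we make no hardness claim there.

## 3 The Limits of Thinning

**Theorem 1 (Statistical and computational limits).** Under Assump. 1, fix $\alpha\in(0,1)$ and let $m=\lfloor n^\alpha\rfloor$. The following hold in probability.

(a) **Statistical limit.** The smallest $\operatorname{MMD}(\mathbb P,\mathbb Q)$ over thinned coresets of size $m$ is $m^{-1/(2\theta)+o(1)}$. The same is true over weighted coresets of size $m$.

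(b) **Efficient weighting.** An efficient algorithm attains this error with nonnegative weights that sum to one.

(c) **Efficient thinning.** Fix $t\in[1/2,1)$ with $t>\theta$. The KT-SPLIT algorithm of Dwivedi and Mackey (2024), run with an explicit kernel $k_t$, returns a thinned coreset of size $m$ with
$$\operatorname{MMD}(\mathbb P,\mathbb Q)\le\big(n^{-1/2}+m^{-1/(2t)}\big)n^{o(1)}.$$

(d) **Computational limit.** Under Assump. 2, every efficient algorithm that returns a thinned coreset of size $m$ has $\operatorname{MMD}(\mathbb P,\mathbb Q)\ge m^{-1-o(1)}$.

**Corollary 1 (Compression exponents).** Under Assumps. 1 and 2, the infimum of those $\alpha$ for which a lossless coreset of size $\lfloor n^\alpha\rfloor$ can be obtained is as follows.

| | Unlimited time | Polynomial time |
|---|---|---|
| Weighted coresets | $\theta$ | $\theta$ |
| Thinned coresets | $\theta$ | $\max(\theta,1/2)$ |

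Only the lower bound of $1/2$ in the last entry uses Assump. 2.

**Remark 1 (Knowledge of the target).** When $\alpha>\theta$, the error in (a) is below $n^{-1/2}$. This does not contradict the estimation lower bound of Tolstikhin et al. (2017), because the best subset depends on $\mathbb P$. Lossless compression needs no such knowledge: by the triangle inequality, it suffices to minimize $\operatorname{MMD}(\mathbb P_n,\mathbb Q)$.

## 4 MMD Guarantees

### 4.1 Equal weights attain the spectral rate

The upper bounds in Thm. 1(a) and (b) come from the following result, proved in App. E.

**Theorem 2 (Spectral rate for thinned coresets).** Let $\mathbb P=N(0,I_d)$ and let $k$ have low Hermite degree. Fix $\eta,A>0$, and let $r,m$ be positive integers with $rn^\eta\le m\le n^{1-\eta}$. With probability tending to one, the first $\lfloor m\log^3n\rfloor$ input points include $m$ distinct points whose empirical measure satisfies
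$$\operatorname{MMD}^2(\mathbb P,\mathbb Q)\le n^{o(1)}\Big(\lambda_{r+1}+\frac1m\sum_{j>r}\lambda_j\Big)+n^{-A}.$$

Unlike the guarantees for sub-Gaussian thinning algorithms, this bound has no term of order $1/m^2$. It also places no restriction on $d$.

### 4.2 Equal-weight cubature inside a random sample

To remove that term, we must integrate the leading $r$ eigenfunctions far more accurately than the weight $1/m$ of a single point. The next theorem, proved in App. F, shows that this is possible.

**Theorem 3 (Random samples contain cubature rules).** Let $\mathcal F$ be a space of polynomials on $\mathbb R^d$ of dimension at most $r$ and degree at most $K$, where $r,K\ge1$. Let $\varepsilon,\delta\in(0,1/2]$, and suppose that
$$m\ge C\,10^K r\log^4(2/\varepsilon),\qquad N\ge C\,m\log(m)\log(2/\delta).$$
With probability at least $1-\delta$, a sample of $N$ i.i.d. points from $\mathbb P=N(0,I_d)$ includes $m$ distinct points whose empirical measure satisfies
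$$|\mathbb Qf-\mathbb Pf|\le\varepsilon\sqrt{\operatorname{Var}_{\mathbb P}f}\qquad\text{for all }f\in\mathcal F.$$

The proof begins with an idealized halving procedure that generates its own pairs of points. Let $\varphi$ be the vector of functions in an orthonormal basis of $\{f-\mathbb Pf:f\in\mathcal F\}$.

> **Algorithm 1: Multiscale halving.** Input: features $\varphi$, size $m$, number of scales $J$.
>
> 1. Split $\{1,\dots,m\}$ into $J$ blocks of size at least $\lfloor m/J\rfloor$, and set $s_j=2^{1-j}$.
> 2. Independently for each $i$ in each block $j$, draw standard Gaussian vectors $X_i,X_i'$ with correlation $1-s_j^2$ in each coordinate.
> 3. Set $\psi_0=\frac12\sum_i(\varphi(X_i)+\varphi(X_i'))$ and $\Delta_i=\frac12(\varphi(X_i')-\varphi(X_i))$.
> 4. For $j=1,\dots,J$, choose signs $\epsilon_i$ on block $j$ to minimize the norm of $\psi_j=\psi_{j-1}+\sum_{i\in\text{block }j}\epsilon_i\Delta_i$.
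> 5. Return $Y_i=X_i'$ if $\epsilon_i=1$ and $Y_i=X_i$ otherwise.

Each block halves the bound on the remaining error. We cannot run this procedure on the input, since a high-dimensional sample has no very close pairs. However, each output point is one of only two Gaussian candidates, so the output law is spread out. The threshold theorem of Frankston et al. (2021) then implies that an ordinary i.i.d. sample contains an equally good configuration.

## 5 Computational Lower Bounds

That last step gives no efficient way to find the configuration. Our next result, proved in App. G, shows that none should be expected.

**Theorem 4 (The $1/m$ barrier for smooth targets).** Suppose that $\log n\le d\le n$, that Assump. 2 holds in dimension $d$, and that $(\mathbb P,k)$ has a smooth chart of resolution $\Lambda$. For any prescribed size $m=m(n)\le n$, every efficient algorithm that returns a thinned coreset $\mathbb Q$ of size $m$ satisfies
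$$\Pr\Big(\operatorname{MMD}(\mathbb P,\mathbb Q)\le\frac1{16\,d^3\Lambda\,m}\Big)\to0.$$

The target here is not chosen adversarially. By Prop. 2, the theorem applies to each smooth posterior that one can sample and evaluate, even if the algorithm knows that posterior. The proof hides an LWE instance in the low-order digits of the features $F(x_i)$. Two accurate coresets then give a short integer relation among these digits, which reveals whether the instance is planted. Real weights give no integer relation, so weighted coresets escape the barrier.

## 6 Vignettes

We illustrate the theorems with three calculations.

**Isotropic targets.** Dwivedi and Mackey (2024, Sec. 7.2) experiment with $\Sigma=I_d$ and $\sigma^2=2d$. For $d=\lfloor(\log n)^\kappa\rfloor$ with $\kappa>1$, we have $\theta=1-1/\kappa$. When $\kappa\ge2$, KT-SPLIT with the kernels $k_t$ approaches the best possible exponent, with no hardness assumption. When $1<\kappa<2$, lossless subsets that are polynomially smaller than $\sqrt n$ exist. This window lies below the range of Assump. 2.

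**A gap under the median heuristic.** Let $\Sigma$ have $\lfloor(\log n)^{5/4}\rfloor$ eigenvalues equal to 1 and $\lfloor(\log n)^3\rfloor$ equal to $(\log n)^{-10}$, and let $\sigma^2=2\operatorname{tr}\Sigma$. Then $\theta=1/5$. Lossless subsets of size about $n^{1/5}$ exist, but under subexponential LWE an efficient algorithm needs about $\sqrt n$ points.

**A gap under standard LWE.** Let $\Sigma=I_d$, $\sigma^2=d^5$ and $d=\lfloor n^\gamma\rfloor$ for a small $\gamma>0$. Here $Z_{1/5}=e^2$, so Prop. 1 and Thm. 2 give lossless subsets for every $\alpha\in(1/5,1)$. Prop. 2 applies with $R=2$ and $L=3d^5$, so by Thm. 4 efficient thinning needs $\alpha\ge1/2-9\gamma$.

## 7 Discussion

In the Gaussian regime, a single spectral exponent determines how far a sample can be compressed. Weighted algorithms reach this limit efficiently. Under LWE, equal-weight algorithms reach it only when it is at least $\sqrt n$.

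### 7.1 Related work on MMD coresets

**Thinned coresets.** Dwivedi and Mackey (2022) extend KT to general kernels and introduce thinning with fractional power kernels, of which our $k_t$ is a target-adapted version. Shetty et al. (2022) reduce the running time, and Carrell et al. (2025) give guarantees in terms of approximate rank. None of these guarantees decays faster than $1/m$. Thm. 1(c) applies their methods and is included to match the lower bounds.

**Weighted coresets.** Spectral rates for weighted quadrature are well established (Bach, 2017; Hayakawa et al., 2022; Li et al., 2024), so Thm. 1(b) is in line with earlier work. The new point is that unweighted subsets of a random sample attain the same rate. The closest predecessor of Thm. 3 is Hayakawa et al. (2023), who use hypercontractivity to find convexly weighted cubature rules in random samples.

**Freely placed points.** Equal-weight designs are known on spheres and other connected spaces (Bondarenko et al., 2013; Kane, 2015), and Chen et al. (2026) study stationary points of the MMD. These constructions choose node locations, which thinning cannot do.

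### 7.2 Related work on discrepancy and hardness

Turner et al. (2020) prove that random vectors with independent coordinates have exponentially small discrepancy, which corresponds to linear features. Kuperberg et al. (2017) obtain combinatorial designs from a local limit theorem, at sizes that are a higher power of the number of constraints. We use instead the spread method of Alweiss et al. (2021) and Frankston et al. (2021). Building a spread law through a randomized construction is familiar from work on combinatorial designs, such as Sah et al. (2023).

Vafa and Vaikuntanathan (2025) derive from worst-case lattice problems the hardness of finding very low-discrepancy signings of Gaussian vectors. This is the closest predecessor of Thm. 4 and essentially covers a Gaussian target with a linear kernel. Our addition is an embedding that works for arbitrary smooth targets and nonlinear features. Related continuous forms of LWE appear in Bruna et al. (2021) and Gupte et al. (2022). The final distinguishing step is the classical dual attack (Micciancio and Regev, 2009).

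### 7.3 Future directions

We do not know whether thinning below $\sqrt n$ is hard when $\log n\ll d\ll\log^2n$. Our exact exponent is proved only for Gaussian targets and independent inputs. Finally, the $o(1)$ terms decay slowly, so the size of the gap at practical sample sizes remains open.

## Appendix A: Common tools

### A.1 Gaussian polynomials

Let $(h_\nu)_{\nu\in\mathbb N_0^d}$ be the orthonormal Hermite polynomials. If $X,X'$ are standard Gaussian vectors with correlation $c$ in each coordinate, then
$$\mathbb E[h_\nu(X)h_{\nu'}(X')]=c^{|\nu|}\mathbf 1\{\nu=\nu'\}.\tag{1}$$
Let $Y$ be a polynomial of degree at most $K$ in independent standard Gaussians. Hypercontractivity (Janson, 1997, Ch. 5) states that
$$\|Y\|_{L^p}\le(p-1)^{K/2}\|Y\|_{L^2}\qquad(p\ge2).\tag{2}$$
By Minkowski's inequality this also holds for Hilbert-valued $Y$. Combining the case $p=4$ with Hölder's inequality gives
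$$\|Y\|_{L^1}\ge3^{-K}\|Y\|_{L^2}.\tag{3}$$
If $1\le K=o(\log n)$, take $p=2+(\log n)/K$ and $H=p^{K/2}n^{13/p}$. Then Markov's inequality gives
$$\Pr\big(\|Y\|>H\|Y\|_{L^2}\big)\le n^{-13},\qquad H=n^{o(1)}.\tag{4}$$

### A.2 Sparse combinations of random features

The next lemma adapts an argument of Bourgain (1999) and Guédon et al. (2017).

**Lemma 1 (Sparse isometry).** Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $n\ge10$. Suppose that $\Pr(|\langle u,\xi_1\rangle|>B\|u\|)\le n^{-13}$ for every $u$. For $m\le n$, put $\beta=4B\sqrt m\log_2(2m)$. With probability at least $1-1/n$, every unit vector $a\in\mathbb R^n$ with at most $m$ nonzero entries satisfies:

(i) $\|\sum_ia_i\xi_i\|\le2\max_i\|\xi_i\|+\beta$;

(ii) $\|\sum_ia_i\xi_i\|\ge1/2$, provided that all $\|\xi_i\|=1$ and $\beta\le1/4$.

*Proof.* Write $\psi_a=\sum_ia_i\xi_i$. Let $\mathcal G$ be the set of $m$-sparse vectors in $(n^{-2}\mathbb Z)^n$ of norm at most 1. For $b\in\mathcal G$, define
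$$E(b)=\{i\notin\operatorname{supp}b:\ |\langle\xi_i,\psi_b\rangle|>B\|\psi_b\|\}.$$
Suppose $b$ has support size $s\ge1$, and put $l=\lfloor s/2\rfloor+1$. Conditioning on $\psi_b$ gives
$$\Pr(|E(b)|>s/2)\le\tbinom nl n^{-13l}\le n^{-6s}.$$
There are at most $n^{4s}$ such vectors. Hence, with probability at least $1-1/n$, we have $|E(b)|\le|\operatorname{supp}b|/2$ for all $b\in\mathcal G$. Assume this event, and let $M=\max_{b\in\mathcal G}\|\psi_b\|$.

Let $a,b\in\mathcal G$ have disjoint supports, and let $a'$ be the restriction of $a$ to $E(b)$. Since $\|a\|_1\le\sqrt m$,
$$|\langle\psi_a,\psi_b\rangle|\le\sqrt m\,BM+|\langle\psi_b,\psi_{a'}\rangle|.$$
Passing from $(a,b)$ to $(b,a')$ at least halves the support of the second vector. Iterating gives $|\langle\psi_a,\psi_b\rangle|\le\beta M/4$.

For $a\in\mathcal G$ and a uniformly random set $T$ of indices,
$$\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle=4\,\mathbb E_T\langle\psi_{a|_T},\psi_{a|_{T^c}}\rangle.$$
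Therefore
$$\Big|\|\psi_a\|^2-\sum_ia_i^2\|\xi_i\|^2\Big|\le\beta M.$$
Maximizing over $a$ gives $M\le\max_i\|\xi_i\|+\beta$.

Finally, round a general $m$-sparse unit vector toward zero to an element of $\mathcal G$. This changes it by at most $1/n$ in $\ell^1$, and (i) follows. In case (ii), we obtain
$$\|\psi_a\|\ge\big((1-1/n)^2-\beta(1+\beta)\big)^{1/2}-1/n\ge1/2.\qquad\square$$

## Appendix B: Proof of Prop. 1: Degree and spectrum of the Gaussian kernel

Let $v_1,\dots,v_d$ be the eigenvalues of $V$. In whitened coordinates, $\mathbb P=N(0,I_d)$ and $k(x,y)=\exp(-\frac12\sum_lv_l(x_l-y_l)^2)$.

**Degree.** Let $p_\ell$ be the mean squared norm of the degree-$\ell$ Hermite component of $\Phi$. For $X,X'$ with correlation $c\in[0,1]$, (1) gives
$$\sum_\ell p_\ell c^\ell=\mathbb Ek(X,X')=\prod_l\big(1+2v_l(1-c)\big)^{-1/2}.$$
The right side is analytic for $|c|<1+1/(2\|V\|)$, so the identity extends to this disc. Take $c=\min(\log n,1/(4\|V\|))$, which tends to infinity. Since $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$, the product is at most $e^{2c\operatorname{tr}V}\le n^2$. Thus $\sum_{\ell>K}p_\ell\le n^2c^{-K}$, and $K=\lceil(A+2)\log n/\log c\rceil=o(\log n)$ suffices.

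**Spectrum.** Define $\rho_l\in(0,1)$ by $\rho_l/(1-\rho_l^2)=v_l$, so that $v_l/2\le\rho_l\le v_l$. Write $\rho^\nu=\prod_l\rho_l^{\nu_l}$. Mehler's formula shows that we may take
$$\Phi(x)=\big(\rho^{\nu/2}w(x)h_\nu(x)\big)_\nu,\qquad w(x)=\prod_l(1-\rho_l^2)^{1/4}e^{-v_l(1-\rho_l)x_l^2/2}.\tag{5}$$
Since $0<w\le1$, we have $\mathbb E\langle u,\Phi(X)\rangle^2\le\sum_\nu\rho^\nu u_\nu^2$. Hence $\lambda_j$ is at most the $j$th largest of the numbers $\rho^\nu$. For large $n$, every $\rho_l^t\le1/2$, so
$$\sum_\nu\rho^{t\nu}=\prod_l(1-\rho_l^t)^{-1}\le Z_t.\tag{6}$$
It follows that $j\lambda_j^t\le Z_t$. $\square$

## Appendix C: Proof of Prop. 2: Smooth targets have smooth charts

Rescale so that $\sigma=1$. Let $\Omega$ be the closed ball of radius $R$ and $U$ the open ball of radius $R+1$. Fix $z$ with $\|z\|=R+3$, and define
$$F(x)=\nabla_zk(z,x)=(x-z)e^{-\|x-z\|^2/2}.$$
Each coordinate of $F$ has RKHS norm 1, because $\partial_{z_j}\partial_{z_j'}k(z,z')=1$ at $z'=z$.

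On $U$, the distance $\tau=\|x-z\|$ lies in $(2,2R+4)$. Since $\tau e^{-\tau^2/2}$ is strictly decreasing there, $F$ is injective on $U$ and can be inverted by one-dimensional root finding. Its derivative is
$$DF=e^{-\tau^2/2}\big(I-(x-z)(x-z)^\top\big).$$
All singular values are at least $\mu=e^{-(2R+4)^2/2}$. Also, $\log|\det DF|=-d\tau^2/2+\log(\tau^2-1)$ is Lipschitz on $U$ with constant $d(2R+4)+2$.

Fix $x\in\Omega$. A segment from $F(x)$ of length less than $\mu$ lifts under the local inverse to a path from $x$ of length less than 1, which stays in $U$. So $F(U)$ contains the open ball of radius $\mu$ around $F(x)$, and $F^{-1}$ is $(1/\mu)$-Lipschitz on this ball. There, the density $g=(\pi/|\det DF|)\circ F^{-1}$ has a logarithm with Lipschitz constant
$$L'=\big(L+d(2R+4)+2\big)/\mu.$$
If $\Lambda\ge3\sqrt d\,L'$, the cube in Def. 3 lies inside this ball, and $\log g$ varies on it by at most $2/3<\log2$. The stated $\Lambda$ meets this condition. $\square$

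## Appendix D: Proof of Thm. 1: Statistical and computational limits

We use the whitened coordinates and features of App. B. For each fixed $t>\theta$,
$$\operatorname{tr}V^t\le\|V\|^{t-\theta_n}\log n=o(\log n),\qquad\text{so}\qquad Z_t=n^{o(1)}.\tag{7}$$

### D.1 Upper bounds in parts (a) and (b)

Fix $t\in(\theta,1)$ and a small $\eta>0$, and put $r=\lfloor n^{\alpha-2\eta}\rfloor$. By Prop. 1 and (7),
$$\lambda_{r+1}+\frac1r\sum_{j>r}\lambda_j\le n^{o(1)}r^{-1/t}.$$
Thm. 2 with $A=1/\theta$ gives a thinned coreset of size $m$ with MMD at most $n^{-(\alpha-2\eta)/(2t)+o(1)}$. Letting $t\downarrow\theta$ and $\eta\downarrow0$ proves the upper bound in (a).

For (b), apply the same argument with size $\lfloor m/\log^3n\rfloor$. The resulting coreset is supported on the first $m$ input points. Minimizing the squared MMD over all probability weights on these points does at least as well. This is a convex quadratic program with explicit coefficients, and it can be solved efficiently to any inverse-polynomial accuracy.

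### D.2 Lower bound in part (a)

Fix $t\in(0,\theta)$ and $\alpha'>\alpha$.

**Choosing coordinates.** Let $I_j=\{l:2^{-j-1}<\rho_l\le2^{-j}\}$. These sets are empty for $j<j_0$, where $j_0\to\infty$. If $|I_j|<2^{jt}\log n$ for every $j$, then
$$\log n=\sum_lv_l^{\theta_n}\le2\log n\sum_{j\ge j_0}2^{-j(\theta_n-t)},$$
which is false for large $n$. So choose $j$ with $D=|I_j|\ge2^{jt}\log n$. Then $j\to\infty$, and $j=o(\log n)$ because $D\le n^{o(1)}$. Set $\ell=\lceil\alpha'\log_2(n)/(jt)\rceil$. Then $\ell=o(\log n)$ and
$$2^{-(j+1)\ell}=n^{-\alpha'/t-o(1)}.\tag{8}$$

**Choosing features.** Let $G(x)$ be the vector of monomials $\prod_{l\in T}x_l$, over all $T\subset I_j$ with $|T|=\ell$. These monomials are orthonormal under $\mathbb P$. By Hoeffding's inequality, at least $D/4$ of the coordinates of $X$ in $I_j$ have magnitude at least 1, except with probability $e^{-\Omega(D)}=o(1/n)$. Hence, with probability tending to one, every input point satisfies
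$$\|G(x_i)\|^2\ge\big(D/(4\ell)\big)^\ell\ge2^{jt\ell}\ge n^{\alpha'}.$$

Put $\xi_i=G(x_i)/\|G(x_i)\|$ if $\|G(x_i)\|^2\ge n^{\alpha'}$, and $\xi_i=0$ otherwise. By (4), Lem. 1 applies with $B=n^{-\alpha'/2+o(1)}$, and then $\beta\to0$. So, with probability tending to one, every $m$-sparse $c\in\mathbb R^n$ satisfies
$$\Big\|\sum_ic_iG(x_i)\Big\|^2\ge\frac{n^{\alpha'}}4\sum_ic_i^2\ge\frac14\Big(\sum_ic_i\Big)^2.\tag{9}$$

**Bounding the MMD.** Let $\mathbb Q=\sum_ia_i\delta_{x_i}$ be any weighted coreset of size $m$, and put $c_i=a_iw(x_i)$. The coordinate $\nu=0$ of (5) gives $|\sum_ic_i-\mathbb Pw|\le\operatorname{MMD}(\mathbb P,\mathbb Q)$. By Jensen's inequality, $\mathbb Pw\ge(1-o(1))e^{-1/2}\ge1/2$. Thus either the MMD exceeds $1/4$ or $\sum_ic_i\ge1/4$.

In the second case, use the coordinates of (5) that correspond to the monomials in $G$. They have mean zero because $w$ is even in each variable. By (9),
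$$\operatorname{MMD}^2(\mathbb P,\mathbb Q)\ge2^{-(j+1)\ell}\Big\|\sum_ic_iG(x_i)\Big\|^2\ge2^{-(j+1)\ell}/64.$$
Now apply (8), and let $t\uparrow\theta$ and $\alpha'\downarrow\alpha$.

### D.3 Proof of part (c)

Let $k_t$ be the kernel with feature map $\Phi_t=(\rho^{t\nu/2}wh_\nu)_\nu$. Mehler's formula gives it in closed form. For each fixed $p\ge1$ and large $n$, (2) and (7) imply
$$\|k_t(X,X)\|_{L^p}\le\sum_\nu\rho^{t\nu}(2p)^{|\nu|}\le\exp(4p\operatorname{tr}V^t)=n^{o(1)}.$$
Since $p$ is arbitrary, $\bar k=\max_ik_t(x_i,x_i)\le n^{o(1)}$ in probability.

Let $n'\in(n/2,n]$ be $m$ times a power of two. Condition on the input, and run KT-SPLIT with kernel $k_t$ on the first $n'$ points, with all probability parameters equal to $n^{-2}$. Let $\mathbb Q$ be its first output coreset, and put $W=(\mathbb P_{n'}-\mathbb Q)\Phi_t$. We use two properties of this algorithm.

First, by Dwivedi and Mackey (2024, Thm. 3 and the proof of Thm. 4(b)), $W$ agrees on an event $\mathcal E$ of probability at least $1-1/n$ with a vector that is sub-Gaussian in every direction, with squared parameter $C\bar k\log(n)/m^2$. Hence
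$$\mathbb E[W_\nu^2\mathbf 1_{\mathcal E}]\le C\bar k\log(n)/m^2\qquad\text{for all }\nu.$$

Second, each halving step adds a signed feature difference of squared norm at most $4\bar k$ to a running sum. The sign is biased so that the cross term has nonpositive mean. A round on $N$ points therefore moves the mean feature vector by at most $\sqrt{2\bar k/N}$ in root mean square. Summing over rounds gives $\mathbb E\|W\|^2\le16\bar k/m$.

Now $\operatorname{MMD}^2(\mathbb P_{n'},\mathbb Q)=\sum_\nu\rho^{(1-t)\nu}W_\nu^2$. Split this sum according to whether $\rho^\nu\ge\tau$, where $\tau=m^{-1/t}$. Since $t\ge1/2$, (6) gives $\sum_{\rho^\nu\ge\tau}\rho^{(1-t)\nu}\le\tau^{1-2t}Z_t$. Therefore
$$\mathbb E[\operatorname{MMD}^2(\mathbb P_{n'},\mathbb Q)\mathbf 1_{\mathcal E}]\le\tau^{1-2t}Z_t\frac{C\bar k\log n}{m^2}+\tau^{1-t}\frac{16\bar k}m=\bar k\,\tau\,n^{o(1)}.$$
The claim follows from Markov's inequality and the unconditional bound $\mathbb E\operatorname{MMD}^2(\mathbb P,\mathbb P_{n'})\le2/n$.

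### D.4 Proof of part (d)

By Gaussian concentration, Prop. 2 applies with $R=1+2\sqrt{\|V\|\log n}$ and $L=(R+1)\|V^{-1}\|$. Since $R^2=o(\log n)$, we have $d^3\Lambda=n^{o(1)}$. Thm. 4 gives the claim. $\square$

## Appendix E: Proof of Thm. 2: Spectral rate for thinned coresets

Choose $1\le K=o(\log n)$ from Def. 2 with exponent $A+4$, and put $\varepsilon=n^{-A/2-1}$. Let $\Psi=\Phi_{\le K}-\mathbb P\Phi$, and let $\Pi$ project onto the top $r$ eigenvectors of its covariance. Decompose
$$\Phi-\mathbb P\Phi=\Pi\Psi+\xi+(\Phi-\Phi_{\le K}),\qquad\xi=(I-\Pi)\Psi.$$

**Leading term.** Apply Thm. 3 with $\delta=1/n$ to the space of functions $\langle u,\Pi\Psi\rangle$. Its conditions hold for large $n$, because $10^K=n^{o(1)}$ and $m\ge rn^\eta$. These functions have variance at most 1 when $\|u\|=1$. We obtain $m$ of the first $\lfloor m\log^3n\rfloor$ points with $\|\mathbb Q\Pi\Psi\|\le\varepsilon$.

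**Middle term.** For every $u$, the function $\langle u,\Psi\rangle$ is an orthogonal projection of $\langle u,\Phi\rangle$ in $L^2(\mathbb P)$. The covariance of $\Psi$ is thus dominated by $\mathbb E[\Phi\otimes\Phi]$, which gives
$$\mathbb E\langle u,\xi\rangle^2\le\lambda_{r+1}\|u\|^2,\qquad\mathbb E\|\xi\|^2\le\sum_{j>r}\lambda_j.$$
By (4), Lem. 1 applies with $B=H\sqrt{\lambda_{r+1}}$, and $\max_i\|\xi(x_i)\|^2\le H^2\sum_{j>r}\lambda_j$ with probability tending to one. Part (i) of the lemma then gives, simultaneously for all subsets of size $m$,
$$\|\mathbb Q\xi\|\le2H\Big(\frac1m\sum_{j>r}\lambda_j\Big)^{1/2}+4H\sqrt{\lambda_{r+1}}\log_2(2m).$$

**Last term.** By Markov's inequality and a union bound, $\|\Phi(x_i)-\Phi_{\le K}(x_i)\|\le\varepsilon$ for all $i$ with probability at least $1-1/n$.

Adding the three bounds and squaring proves the theorem. $\square$

## Appendix F: Proof of Thm. 3: Random samples contain cubature rules

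We may assume that $\mathcal F$ contains a nonconstant function. It suffices to find $m$ sample points with $\|\mathbb Q\varphi\|\le\varepsilon$.

### F.1 Multiscale halving succeeds

Run Alg. 1 with $J=\lceil\log_2(2/\varepsilon)\rceil$. Put $b=\lfloor m/J\rfloor\ge m/(2J)$ and $\kappa=3^{-K}/4$. For a unit vector $u$, the polynomial $\langle u,\varphi\rangle$ has variance 1 and Hermite degrees between 1 and $K$. By (1), each $i$ in block $j$ satisfies
$$s_j^2/2\le\mathbb E\langle u,\Delta_i\rangle^2\le Ks_j^2/2.$$
With (3), this gives
$$\mathbb E|\langle u,\Delta_i\rangle|\ge2\kappa s_j,\qquad\mathbb E\|\Delta_i\|^2\le Krs_j^2.$$

Let $\mathcal E$ be the event that $\|\psi_0\|\le\kappa b$ and that every block $j$ satisfies
$$\inf_{\|u\|=1}\sum_{i\in\text{block }j}|\langle u,\Delta_i\rangle|\ge\kappa bs_j,\qquad\Big(\sum_{i\in\text{block }j}\|\Delta_i\|^2\Big)^{1/2}\le\frac{\kappa bs_j}2.\tag{10}$$
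We have $\mathbb E\|\psi_0\|\le\sqrt{mr}$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lem. 6.3 and Thm. 4.12) give
$$\mathbb E\sup_{\|u\|=1}\Big|\sum_{i\in\text{block }j}\big(|\langle u,\Delta_i\rangle|-\mathbb E|\langle u,\Delta_i\rangle|\big)\Big|\le4\Big(\sum_{i\in\text{block }j}\mathbb E\|\Delta_i\|^2\Big)^{1/2}\le4s_j\sqrt{mKr}.$$
Applying Markov's inequality to each condition, and using the lower bound on $m$,
$$\Pr(\mathcal E^c)\le(6J+1)\frac{\sqrt{mKr}}{\kappa b}\le56\cdot3^KJ^2\sqrt{Kr/m}\le\frac12.$$

On $\mathcal E$, we show by induction that $\|\psi_j\|\le\kappa b2^{-j}$. Suppose that $\|\psi_{j-1}\|\le\kappa bs_j$. The convex set $\{\sum_{i\in\text{block }j}t_i\Delta_i:|t_i|\le1\}$ has support function $\sum_i|\langle u,\Delta_i\rangle|$. By the first condition in (10), it contains $-\psi_{j-1}$. Take independent signs whose means are the corresponding $t_i$. They satisfy
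$$\mathbb E\Big\|\psi_{j-1}+\sum_i\epsilon_i\Delta_i\Big\|^2\le\sum_i\|\Delta_i\|^2\le(\kappa b2^{-j})^2.$$
The minimizing signs do at least as well, which completes the induction. Since $\psi_J=\sum_i\varphi(Y_i)$,
$$\Big\|\frac1m\sum_i\varphi(Y_i)\Big\|\le\varepsilon/2\qquad\text{on }\mathcal E.\tag{11}$$

### F.2 Transfer to an independent sample

We use the following result. It is stated in the source for hypergraphs with repeated edges, and this form follows by rational approximation.

**Spread theorem (Frankston et al., 2021, Thm. 1.6).** *Let $S$ be a random $m$-element subset of $\{1,\dots,M\}$ with $\Pr(T\subset S)\le p^{|T|}$ for every set $T$. If $\lceil CpM\log m\rceil\le M$, a uniformly random subset of that size contains a set in the support of $S$, with probability tending to one as $m\to\infty$.*

Partition $\mathbb R^d$ into $M$ cells of equal Gaussian mass, using products of quantile intervals. Call a set of $m$ distinct cells *good* if every choice of one point from each cell satisfies $\|\mathbb Q\varphi\|\le\varepsilon$. Let $\mathcal E_M$ be the event that $Y_1,\dots,Y_m$ occupy a good set of cells.

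The $Y_i$ are almost surely distinct, and the cell containing any fixed point shrinks to that point as $M\to\infty$. By (11), the continuity of $\varphi$ and Fatou's lemma, $\Pr(\mathcal E_M)\ge1/4$ for large $M$.

Let $S$ be the set of occupied cells, conditioned on $\mathcal E_M$. If a nonempty set $T$ of cells lies in $S$, then its cells can be assigned distinct indices $i$ so that each contains $X_i$ or $X_i'$. The pairs are independent, so
$$\Pr(T\subset S)\le4m^{|T|}(2/M)^{|T|}\le(8m/M)^{|T|}.$$
The hypothesis makes $m$ larger than any required universal constant. By the spread theorem, a uniformly random set of $N_0=\lceil Cm\log m\rceil$ cells contains a good set with probability at least $2/3$.

As $M\to\infty$, the cells of $N_0$ i.i.d. Gaussian points are distinct with probability tending to one. Given that they are distinct, they form a uniformly random set. Hence $N_0$ points contain the desired rule with probability at least $1/2$. Taking $\lceil\log_2(1/\delta)\rceil$ disjoint batches finishes the proof. $\square$

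## Appendix G: Proof of Thm. 4: The $1/m$ barrier for smooth targets

Put $\varepsilon=1/(16d^3\Lambda)$, and suppose that an efficient algorithm $\mathcal A$ achieves MMD at most $\varepsilon/m$ with probability $p$. We build an efficient LWE distinguisher with advantage at least $p^2/2-o(1)$.

**Embedding the instance.** For each of the $5n$ pairs $(y_i,b_i)$, perform the following trial, which does not read $b_i$.

1. Draw $\zeta_i$ uniformly from $[0,1)^d$ and set $u_i=(y_i+\zeta_i)/q$. This vector is uniform on $[0,1)^d$.
2. Draw $\tilde x_i\sim\mathbb P$ and set $\tilde v_i=F(\tilde x_i)$.
3. Set $v_i=(\lfloor\Lambda\tilde v_i\rfloor+u_i)/\Lambda$, where the floor is taken coordinatewise.
4. With probability $g(v_i)/(2g(\tilde v_i))$, accept the trial and output $x_i=F^{-1}(v_i)$.

Let $\mathcal C$ be the union of the grid cells of side $1/\Lambda$ that meet $F(\Omega)$, and let $\Omega'=U\cap F^{-1}(\mathcal C)$. Then $\Omega'\supset\Omega$. All $\tilde x_i$ lie in $\Omega'$ except with probability at most $5/n$, and we condition on this event. Def. 3(b) then ensures that each step is well defined.

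Given $\tilde v_i$, the point $v_i$ is uniform on the same cell. So the trial is accepted with $v_i=v\in\mathcal C$ with density
$$\int_{\text{cell of }v}\frac{g(\tilde v)}{\mathbb P(\Omega')}\cdot\Lambda^d\cdot\frac{g(v)}{2g(\tilde v)}\,d\tilde v=\frac{g(v)}{2\,\mathbb P(\Omega')}.$$
Each trial is therefore accepted with probability $1/2$, and the accepted points are i.i.d. from $\mathbb P(\cdot\mid\Omega')$. With probability tending to one there are at least $2n$ of them. The first $2n$ are within total variation distance $o(1)$ of an i.i.d. sample from $\mathbb P$, and each satisfies
$$\Lambda F(x_i)\in(y_i+\zeta_i)/q+\mathbb Z^d.\tag{12}$$

**Extracting a relation.** Run $\mathcal A$ independently on the first $n$ and the next $n$ accepted points. Let $z_i$ be the multiplicity of $x_i$ in the first coreset minus its multiplicity in the second. The two inputs use disjoint indices, so $z\ne0$, $\|z\|_\infty\le n$ and $\|z\|_1\le2n$.

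Let $\mathcal R$ be the event that these steps complete and
$$\Big\|\sum_iz_iF(x_i)\Big\|_\infty\le2\varepsilon.$$
Since each $\|f_j\|_k\le1$, this holds whenever both runs succeed. So $\Pr(\mathcal R)\ge p^2-o(1)$. This probability is the same in the planted and null cases, because no $b_i$ has been read.

The distinguisher answers "planted" exactly when $\mathcal R$ holds and $\sum_iz_ib_i/q$ is within $1/4$ of an integer.

**Null case.** The $b_i$ are independent of $z$ and $\mathcal R$, and $z$ is nonzero modulo the prime $q$. So $\sum_iz_ib_i$ is uniform modulo $q$. The answer is "planted" with probability at most $(1/2+1/q)\Pr(\mathcal R)$.

**Planted case.** On $\mathcal R$, (12) gives
$$\sum_iz_iy_i/q\in\omega+\mathbb Z^d\qquad\text{for some }\omega\text{ with }\|\omega\|_\infty\le2\Lambda\varepsilon+2n/q.$$
Since $s$ is an integer vector,
$$\sum_iz_ib_i/q\equiv\langle\omega,s\rangle+\sum_iz_ie_i/q\pmod1.$$
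A draw from $\chi$ exceeds $d^2$ in magnitude with probability $e^{-\Omega(d^2)}=o(1/n)$. With probability tending to one, we therefore have $\|s\|_1\le d^3$ and $\max_i|e_i|\le d^2$. The right side then has magnitude at most
$$d^3(2\Lambda\varepsilon+2n/q)+2nd^2/q\le1/8+4/n.$$
So the answer is "planted" with probability at least $\Pr(\mathcal R)-o(1)$.

The advantage is at least $p^2/2-o(1)$, and Assump. 2 forces $p\to0$. $\square$
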